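# A Short Proof of the Imitation Bounds for Mean-field Games with Common Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Mean Field Game (MFG) with common noise, the population distribution is random and policies may react to it. Lambrecht and Laurière (2026) bounded the exploitability of a policy that imitates an equilibrium of such a game, in terms of its Behavioral Cloning (BC) error and of its Adversarial (ADV) error. Their proof uses six lemmas and propagates three distances through time separately. We derive both bounds from one elementary lemma, which compares two agents placed in two populations. The same lemma gives their two bounds on performance against the expert. No hypothesis is added and no constant is increased. In the ADV exploitability bound, the leading coefficient drops from $3$ to $1/2$, which is optimal.

## 1. Introduction

Mean Field Games (Lasry and Lions, 2007; Huang et al., 2006) describe a large population of identical agents through one representative agent and the distribution of the others. When a shock can hit all agents at once, the game has **common noise** (Carmona et al., 2016). The distribution is then a random process, and it is natural to let policies depend on it.

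In **Imitation Learning (IL)**, a learner who does not know the reward tries to reproduce an expert's equilibrium policy. The main result of Lambrecht and Laurière (2026), cited below as [LL], is that a small imitation error forces the learned policy to be an approximate equilibrium (their Theorems 3.1 and 3.2). This paper gives a simpler proof of that result.

**Related Work:** The model and the results reproved here are due to [LL], who extend the bounds and the proof scheme of Ramponi et al. (2023) for deterministic MFGs. We know of no other proof in this generality. Our lemma is a form of the simulation lemma (Kearns and Singh, 2002) and of the compounding-error bound for BC (Ross and Bagnell, 2010). As in Janner et al. (2019), it perturbs the policy and the dynamics together. The recursions in Lemmas A.2, A.4 and A.5 of [LL] are special cases of the one in its proof.

We split the exploitability in the way Hu and Zhang (2024, Lemma 3) do. Their setting has no common noise, and neither dynamics nor policies depend on the population, so no error has to be propagated there. Our proofs do not invoke any of these results.

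**Challenges:** An imitation error moves the population. That movement changes the transitions and the actions of every agent, including one who deviates, and so moves the population further. Both the population and the deviating agent must therefore be tracked.

**Contributions:**

1. **One comparison fewer.** The proof in [LL] passes through a learner placed in the expert population. We show that the exploitability bounds do not need this intermediate agent, nor the two lemmas that control it.
2. **One lemma for the rest.** A population is distributed like one of its members. A single comparison between two agents therefore handles both the population and the deviating agent. Its proof consists of two algebraic identities.
3. **Smaller constants.** The shorter argument also improves the bounds, and it gives the optimal leading coefficient for ADV.

Sec. 2 recalls the model and Sec. 3 states the results. Sec. 4 gives the example showing optimality, and Sec. 5 concludes. The complete proofs are in Appendix A.

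## 2. Problem Setting

### 2.1 Mean Field Dynamics and Nash Equilibria

**Notation.** We write $\Delta_{\mathcal S}$ for the probability vectors on a finite set $\mathcal S$, and $\|\cdot\|$ for the $\ell^1$ norm. Time indices range over $\{0,\dots,H-1\}$. Empty sums are zero.

**Main components.** The game has finite state and action spaces $\mathcal X$ and $\mathcal A$, a horizon $H\ge1$ and an initial law $\rho_0\in\Delta_{\mathcal X}$. The reward $r(x,a,\rho)\in\mathbb R$ and the transition law $P(x,a,\rho,e)\in\Delta_{\mathcal X}$ depend on the mean field $\rho\in\Delta_{\mathcal X}$. The argument $e$ receives the common noise, an i.i.d. sequence $\varepsilon^0_1,\dots,\varepsilon^0_{H-1}$ in a Polish space. Expectation over this noise is denoted by $\mathbb E$.

A **policy** $\pi$ is a sequence of maps $\pi_n:\mathcal X\times\Delta_{\mathcal X}\to\Delta_{\mathcal A}$, and $\Pi$ is the class of admissible policies. All maps are measurable.

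**Distribution evolution.** Let one agent play $\pi$ while the population plays $\sigma$. Given the noise, the agent's state law $\rho_n^{\sigma,\pi}$ and state-action law $\mu_n^{\sigma,\pi}$ satisfy $\rho_0^{\sigma,\pi}=\rho_0$ and

$$
\mu_n^{\sigma,\pi}(x,\cdot)=\rho_n^{\sigma,\pi}(x)\,\pi_n(x,\rho_n^\sigma),
\qquad
\rho_{n+1}^{\sigma,\pi}=\sum_{x,a}\mu_n^{\sigma,\pi}(x,a)\,P(x,a,\rho_n^\sigma,\varepsilon^0_{n+1}).
$$

The population laws $\rho^\sigma=\rho^{\sigma,\sigma}$ and $\mu^\sigma=\mu^{\sigma,\sigma}$ are defined by the case $\pi=\sigma$ of this recursion.

**Best response and Nash equilibrium.** The agent's **value** and the **exploitability** of $\sigma$ are

$$
V(\pi,\sigma)=\sum_n\mathbb E\sum_{x,a}\mu_n^{\sigma,\pi}(x,a)\,r(x,a,\rho_n^\sigma),
\qquad
\mathcal E(\sigma)=\sup_{\pi\in\Pi}V(\pi,\sigma)-V(\sigma,\sigma).
$$

We call $\sigma\in\Pi$ a **Nash equilibrium** when $\mathcal E(\sigma)=0$.

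### 2.2 Imitation with an Unknown Reward

Fix a Nash equilibrium $\pi^E\in\Pi$, the expert, and any policy $\pi^A\in\Pi$, the learner. In the superscripts of $\rho$ and $\mu$ we abbreviate them to $E$ and $A$. Following [LL], we ask:

- **(Q1)** If everyone adopts $\pi^A$, how much can one agent gain by deviating?
- **(Q2)** If one agent adopts $\pi^A$ among experts, how much does it lose?

The answers are expressed through $\delta^{BC}=\max_n\delta_n^{BC}$ and $\delta^{ADV}=\max_n\delta_n^{ADV}$, where

$$
\delta_n^{BC}=\mathbb E\sum_x\rho_n^E(x)\,\big\|\pi_n^A(x,\rho_n^E)-\pi_n^E(x,\rho_n^E)\big\|,
\qquad
\delta_n^{ADV}=\mathbb E\big\|\mu_n^A-\mu_n^E\big\|.
$$

**Assumption 2.1.** There are $L_r,L_P\ge0$ such that, for all $x,a,\rho,\rho',e$,

$$
|r(x,a,\rho)-r(x,a,\rho')|\le L_r\|\rho-\rho'\|,
\qquad
\|P(x,a,\rho,e)-P(x,a,\rho',e)\|\le L_P\|\rho-\rho'\|.
$$

**Assumption 2.2.** Almost surely, $|r(x,a,\rho_n^E)|\le r_{\max}$ for all $x,a,n$.

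**Assumption 2.3.** There is $L_E\ge0$ such that, for all $\sigma,\pi,\pi'\in\Pi$ and all $n$,

$$
\mathbb E\sum_x\rho_n^{E,\pi'}(x)\,\big\|\pi_n(x,\rho_n^\sigma)-\pi_n(x,\rho_n^E)\big\|
\le L_E\,\mathbb E\big\|\rho_n^\sigma-\rho_n^E\big\|.
$$

These follow, in order, from Assumption 2.3, Assumption 2.4 and the standing condition on $\Pi$ (Definition 2.5) in [LL]. As there, policies need only be Lipschitz on average, and the expert need only be optimal within $\Pi$. Compactness of $\Pi$ is not used.

## 3. Imitation Learning Results

The theorems are numbered as in [LL]. Set

$$
L=L_P+L_E,\qquad G_H=\sum_{n<H}\sum_{k<n}(1+L)^k .
$$

The two main theorems answer (Q1).

**Theorem 3.1.** *Under Assumptions 2.1–2.3,*

$$
\mathcal E(\pi^A)\le\delta^{BC}\Big[r_{\max}H+2G_H\big(L_r+r_{\max}(L_E+1)\big)\Big].
$$

**Theorem 3.2.** *Under Assumptions 2.1–2.3,*

$$
\mathcal E(\pi^A)\le\delta^{ADV}\Big[H\big(2L_r+L_Er_{\max}+r_{\max}\big)+\tfrac12\,r_{\max}H(H-1)L\Big].
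$$

**Remark 3.3.** The corresponding brackets in [LL] are

$$
r_{\max}H^2+2\frac{(1+L)^H}{L^2}\big(L_r+r_{\max}(L_E+1)\big)
\quad\text{and}\quad
H\big(2L_r+3L_Er_{\max}+r_{\max}\big)+3r_{\max}H^2L,
$$

for $L>0$. In that case $G_H=\big((1+L)^H-1-HL\big)/L^2\le(1+L)^H/L^2$. So Theorems 3.1 and 3.2 imply the bounds of [LL] term by term.

**Remark 3.4.** The case $L=0$ needs no separate treatment. There $G_H=H(H-1)/2$, and the two theorems imply Theorems 1 and 2 of Ramponi et al. (2023).

The same lemma answers (Q2).

**Theorem 3.5.** *Under Assumption 2.2 alone,*

$$
|V(\pi^E,\pi^E)-V(\pi^A,\pi^E)|\le\tfrac12H(H+1)\,r_{\max}\,\delta^{BC}.
$$

**Theorem 3.6.** *Under Assumptions 2.2, 2.3 and the condition on $P$ in Assumption 2.1,*

$$
|V(\pi^E,\pi^E)-V(\pi^A,\pi^E)|\le r_{\max}\,\delta^{ADV}\Big[H(L_E+1)+\tfrac12H(H-1)L\Big].
$$

**Remark 3.7.** Bounding $\frac12H(H\pm1)$ by $H^2$ gives Theorems 3.5 and 3.6 of [LL].

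**Interpretation of the Proof:** For every $\pi\in\Pi$, the equilibrium condition $V(\pi,\pi^E)\le V(\pi^E,\pi^E)$ gives

$$
V(\pi,\pi^A)-V(\pi^A,\pi^A)\le
\big[V(\pi,\pi^A)-V(\pi,\pi^E)\big]+\big[V(\pi^E,\pi^E)-V(\pi^A,\pi^A)\big].
\tag{1}
$$

Each bracket compares an agent in the learner's population with an agent in the expert's. In the first, the two agents use the same policy. In the second, each agent is distributed like its own population. There the comparison lemma bounds the distance between the populations in terms of its own past, which produces the exponential in Theorem 3.1.

In [LL], the second bracket is split again at $V(\pi^A,\pi^E)$, so that the policy and the population change one at a time. This brings in the law $\mu^{E,A}$, which must then be estimated once for BC and once for ADV (their Lemmas A.2 and A.6). For ADV, the estimate goes from $\mu^E$ to $\mu^A$, on to $\mu^{E,A}$, and back to $\mu^A$. This round trip accounts for the factors $3$ in Remark 3.3. Changing the policy and the population together removes it.

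## 4. A Four-State Example

This section shows that the coefficient $1/2$ in Theorem 3.2 is optimal. It is not used in the proofs.

**Model:** Take $H\ge3$, $L>0$, no common noise, and let $\Pi$ consist of all policies that ignore the mean field. The states are $o,b,w,g$, the actions are $o,b,w$, and everyone starts at $o$.

- From $o$, an agent moves to the state named by its action.
- From $w$, it moves to $g$ with probability $\min\{1,L\rho(b)\}$ and otherwise stays.
- The states $b$ and $g$ are absorbing.

The reward is $r_{\max}$ at $g$ and $-r_{\max}$ elsewhere. Since $2|\rho(b)-\rho'(b)|\le\|\rho-\rho'\|$, the assumptions hold with $L_P=L$ and $L_r=L_E=0$.

**Expert and Learner:** The expert always plays $o$. Then $g$ is unreachable, so the expert is a Nash equilibrium. The learner differs only at time $0$, when it plays $b$ with a small probability $t$. Thus $\delta^{ADV}=2t$ and $V(\pi^A,\pi^A)=-r_{\max}H$.

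**Results:** Among learners, an agent who first plays $w$ is at $g$ at time $n\ge1$ with probability $1-(1-Lt)^{n-1}$. Hence

$$
\frac{\mathcal E(\pi^A)}{\delta^{ADV}}
\ge\frac{r_{\max}}{t}\sum_{n=1}^{H-1}\big(1-(1-Lt)^{n-1}\big)
\xrightarrow[t\to0]{}\tfrac12\,r_{\max}(H-1)(H-2)L .
$$

As $H\to\infty$, this matches Theorem 3.2 to leading order.

## 5. Conclusion

The four imitation bounds of [LL] follow from one comparison between two agents. The common noise needs no special treatment, because the two identities behind the comparison hold for every noise path. The equilibrium property is used only in (1). If the expert is only an approximate equilibrium, Theorems 3.1 and 3.2 therefore remain true with $\mathcal E(\pi^E)$ added to their right-hand sides.

## References

Carmona, R., Delarue, F., and Lacker, D. Mean field games with common noise. *Annals of Probability*, 44(6), 2016.

Hu, A. and Zhang, J. MF-OML: Online mean-field reinforcement learning with occupation measures for large population games. arXiv:2405.00282, 2024.

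Huang, M., Malhamé, R. P., and Caines, P. E. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Communications in Information and Systems*, 6(3), 2006.

Janner, M., Fu, J., Zhang, M., and Levine, S. When to trust your model: Model-based policy optimization. *NeurIPS*, 2019.

Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

[LL] Lambrecht, G. and Laurière, M. Population-aware imitation learning in mean-field games with common noise. arXiv:2605.03357, 2026.

Lasry, J.-M. and Lions, P.-L. Mean field games. *Japanese Journal of Mathematics*, 2(1), 2007.

Ramponi, G., Kolev, P., Pietquin, O., He, N., Laurière, M., and Geist, M. On imitation in mean-field games. *NeurIPS*, 2023. arXiv:2306.14799.

Ross, S. and Bagnell, J. A. Efficient reductions for imitation learning. *AISTATS*, 2010.

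## Appendix A. Useful Inequalities and Proofs

### A.1 Useful Inequalities

Fix $\sigma,\pi,\pi'\in\Pi$. One agent plays $\pi$ in the population $\sigma$, and another plays $\pi'$ in the expert population. The distances between their populations, their state laws and their state-action laws are

$$
d_n=\mathbb E\|\rho_n^\sigma-\rho_n^E\|,\qquad
u_n=\mathbb E\|\rho_n^{\sigma,\pi}-\rho_n^{E,\pi'}\|,\qquad
v_n=\mathbb E\|\mu_n^{\sigma,\pi}-\mu_n^{E,\pi'}\|.
$$

The disagreement between their policies is

$$
\beta=\max_n\,\mathbb E\sum_x\rho_n^{E,\pi'}(x)\,\big\|\pi_n(x,\rho_n^E)-\pi'_n(x,\rho_n^E)\big\|.
$$

**Lemma A.1.** *Let $s_n=\sum_{k<n}(\beta+Ld_k)$. Under Assumptions 2.1–2.3,*

$$
u_n\le s_n,\qquad v_n\le s_n+L_Ed_n+\beta,
\tag{2}
$$

$$
|V(\pi,\sigma)-V(\pi',\pi^E)|\le\sum_n\big(r_{\max}v_n+L_rd_n\big).
\tag{3}
$$

*The bounds (2) need no assumption on $r$. If $\sigma=\pi^E$, all terms containing a $d_k$ vanish and only Assumption 2.2 is needed.*

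*Proof.* Fix $n$. Write $(p,m)=(\rho_n^{\sigma,\pi},\mu_n^{\sigma,\pi})$ and $(p',m')=(\rho_n^{E,\pi'},\mu_n^{E,\pi'})$. For each $x$,

$$
\begin{aligned}
m(x,\cdot)-m'(x,\cdot)={}&\big(p(x)-p'(x)\big)\,\pi_n(x,\rho_n^\sigma)\\
&+p'(x)\big[\pi_n(x,\rho_n^\sigma)-\pi_n(x,\rho_n^E)\big]\\
&+p'(x)\big[\pi_n(x,\rho_n^E)-\pi'_n(x,\rho_n^E)\big].
\end{aligned}
$$

Take norms, sum over $x$ and take expectations. Using Assumption 2.3 for the second term, we get

$$
v_n\le u_n+L_Ed_n+\beta.
\tag{4}
$$

Next, write $z=(x,a)$. For any scalar or vector function $f$,

$$
\begin{aligned}
&\sum_z m(z)f(z,\rho_n^\sigma)-\sum_z m'(z)f(z,\rho_n^E)\\
&\qquad=\sum_z\big(m(z)-m'(z)\big)f(z,\rho_n^E)+\sum_z m(z)\big[f(z,\rho_n^\sigma)-f(z,\rho_n^E)\big].
\end{aligned}
$$

For $f=r$, the right-hand side has expected absolute value at most $r_{\max}v_n+L_rd_n$. Summing over $n$ gives (3).

For $f(z,\rho)=P(z,\rho,\varepsilon^0_{n+1})$ with $n<H-1$, the left-hand side is the difference of the next state laws, and $\|f(z,\rho)\|=1$. Hence, using (4),

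$$
u_{n+1}\le v_n+L_Pd_n\le u_n+\beta+Ld_n .
$$

Since $u_0=0$, this gives $u_n\le s_n$, and (4) gives the rest of (2).

If $\sigma=\pi^E$, the second term on the right of each identity is zero, so no Lipschitz condition is used. ∎

### A.2 Proofs of the Theorems

For the two main theorems take $\sigma=\pi^A$, so that $d_n=\mathbb E\|\rho_n^A-\rho_n^E\|$. Apply Lemma A.1 to the two brackets of (1).

- **The deviating agent:** $\pi'=\pi$. Here $\beta=0$, so (2) gives $v_n\le L_Ed_n+L\sum_{k<n}d_k$.
- **The population:** $(\pi,\pi')=(\pi^A,\pi^E)$. Here, by definition, $\beta=\delta^{BC}$, $u_n=d_n$ and $v_n=\delta_n^{ADV}$.

Adding the two instances of (3) and taking the supremum over the deviation $\pi$ yields

$$
\mathcal E(\pi^A)\le\sum_n\Big[2L_rd_n+r_{\max}\Big(\delta_n^{ADV}+L_Ed_n+L\sum_{k<n}d_k\Big)\Big].
\tag{5}
$$

**Proof of Theorem 3.1.** In the population case, $s_n=\sum_{k<n}(\delta^{BC}+Ld_k)$, and (2) gives

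$$
d_n\le s_n,\qquad\delta_n^{ADV}\le\delta^{BC}+(1+L_E)s_n .
$$

Also $L\sum_{k<n}d_k\le s_n$. The $n$-th term of (5) is therefore at most

$$
r_{\max}\delta^{BC}+2\big(L_r+r_{\max}(L_E+1)\big)s_n .
$$

Finally, $s_0=0$ and $s_{n+1}=s_n+\delta^{BC}+Ld_n\le(1+L)s_n+\delta^{BC}$. So $s_n\le\delta^{BC}\sum_{k<n}(1+L)^k$, and $\sum_ns_n\le G_H\,\delta^{BC}$. ∎

**Proof of Theorem 3.2.** Taking marginals does not increase the $\ell^1$ distance, so $d_n\le\delta_n^{ADV}\le\delta^{ADV}$. The $n$-th term of (5) is then at most $\delta^{ADV}\big[2L_r+r_{\max}(1+L_E+nL)\big]$. Sum over $n$. ∎

**Proof of Theorem 3.5.** Apply Lemma A.1 with $(\sigma,\pi,\pi')=(\pi^E,\pi^A,\pi^E)$, for which $\beta=\delta^{BC}$ and the two populations coincide. By (3),

$$
|V(\pi^E,\pi^E)-V(\pi^A,\pi^E)|\le r_{\max}\sum_n\mathbb E\|\mu_n^{E,A}-\mu_n^E\| .
\tag{6}
$$

By (2), the $n$-th expectation is at most $(n+1)\delta^{BC}$. Sum over $n$. ∎

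**Proof of Theorem 3.6.** Apply (2) with $\sigma=\pi=\pi'=\pi^A$, for which $\beta=0$ and $d_k\le\delta^{ADV}$. This gives $\mathbb E\|\mu_n^A-\mu_n^{E,A}\|\le(L_E+nL)\delta^{ADV}$. By the triangle inequality through $\mu_n^A$, the $n$-th expectation in (6) is at most $(1+L_E+nL)\delta^{ADV}$. Sum over $n$. ∎
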